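\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\HG}{H_{G_\epsilon}(X|Y)}
\newcommand{\Pavg}{P^{\mathrm{avg}}_\epsilon}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cW}{\mathcal W}

\title{\textbf{A Short Proof of the Coding Theorem\\
for Functional Epsilon Entropy}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We revisit the computation of a vector-valued function of two correlated
finite-alphabet i.i.d.\ sources, one of them known to the decoder, where all
but a vanishing expected fraction of the values must be recovered within
distance $\epsilon$. Basu, Seo, and Varshney deduced from the Wyner--Ziv
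theorem that the optimal rate is the conditional entropy of a hypergraph. We
give a short self-contained proof for every joint distribution and every
$\epsilon\ge0$. One Fano-type inequality yields both the converse and the
equality of the two known rate formulas. Achievability follows from one ratio
of areas and the law of large numbers. No rate-distortion theorem, typical
set, Poisson process, cardinality bound, or time-sharing variable is used.

\section{Introduction}\label{sec:intro}
In the system of Fig.~\ref{fig:system}, an encoder sees $X$, a decoder sees
$Y$, and the decoder must produce a point $\hat Z\in\mathbb R^d$ with
\[
\norm{\hat Z-f(X,Y)}\le\epsilon .
\]
The alphabets are finite, many independent copies of $(X,Y)$ are coded
together, and the requirement may fail on a vanishing expected fraction of
the copies. The main result of Basu, Seo, and Varshney
\cite[Thms.~2 and~3]{BSV} is that the least rate needed is the
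\emph{functional $\epsilon$-entropy} $\HG$. This extends the theorem of
Orlitsky and Roche for $\epsilon=0$ \cite{OR}. Our subject is the proof of
this result.

\begin{figure}[h]
\centering
\begin{tikzpicture}
\node (x) at (0,0) {$X^N$};
\node[draw,inner sep=7pt] (e) at (2.3,0) {Encoder};
\node[draw,inner sep=7pt] (d) at (5.8,0) {Decoder};
\node (z) at (8.1,0) {$\hat Z^N$};
\node (y) at (5.8,-1.2) {$Y^N$};
\draw[->] (x)--(e);
\draw[->] (e)--node[above]{$M$}(d);
\draw[->] (d)--(z);
\draw[->] (y)--(d);
\end{tikzpicture}
\caption{Approximate computation of $f$ at a decoder that knows $Y^N$.}
\label{fig:system}
\end{figure}

The proof in \cite{BSV}, like the later ones in \cite{BSV2,YGBH}, has two
stages. It first quotes the rate-distortion theorem of Wyner and Ziv
\cite{WZ}, in the form due to Yamamoto \cite{Yam}, which expresses the rate
through an auxiliary variable $U$. It then turns each value $u$ into a
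hyperedge by taking its support $\{x:p(u,x)>0\}$. Most of the work lies in
the quoted theorem. The shortest proof of its direct part that we know uses
the Poisson matching lemma of Li and Anantharam \cite{LA}. Its usual converse
\cite[Ch.~11]{EK} needs convexity of the rate-distortion function and, for
the present problem, continuity at zero distortion. That limit has to be
taken before the second stage, because an arbitrarily rare error can enlarge
a support so that it is no longer a hyperedge.

We replace the support of $u$ by the set of letters $x$ for which the
decoder, holding $u$, is \emph{correct for every possible $y$}. Unless it is
empty, this set is a hyperedge however often the decoder errs. Errors only
cause it to miss $X$ occasionally, and this is repaired as in Fano's
inequality. The construction therefore applies directly to each coordinate of
a code, and the two stages merge into one lemma. For achievability, encoder
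and decoder each pick the first point of a shared random list that falls in a
region of their own, and we compare areas.

Several ingredients have precedents. Kuzuoka and Watanabe \cite{KW} prove
converses by running the decoder on every value of one side-information
symbol, and Yuan et al.\ \cite{YGBH} use the list of such outputs as an
auxiliary variable. The first-point rule is correlated sampling, due to
Broder \cite{Bro} for sets and used by Holenstein \cite{Hol} for
distributions. Enlarging the receiver's region comes from Braverman and Rao
\cite{BR}. Attaching a random message to each point comes from \cite{LA}; see
\cite{PK} for a version based on rejection sampling. Our contribution is the
Fano-type inequality for $\HG$ and the short complete proof built around it.

Sec.~\ref{sec:prelim} fixes notation and the coding problem.
Sec.~\ref{sec:main} states the theorems and contains the whole proof.
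Sec.~\ref{sec:prop} records what else the argument gives and compares it with
the earlier route, and Sec.~\ref{sec:concl} concludes.

\section{Preliminaries and problem setting}\label{sec:prelim}

\subsection{Preliminaries and notation}
Logarithms are binary, $\norm{\cdot}$ is the Euclidean norm, and
$[L]=\{1,\dots,L\}$. We write $U-X-Y$ when $U$ and $Y$ are independent given
$X$. We condition only on letters of positive probability; codes may be
defined arbitrarily on the other inputs. The tools we assume are the chain
rule, the fact that conditioning does not increase entropy, Jensen's
inequality, and the weak law of large numbers.

\subsection{Problem setting}
Fix finite sets $\cX,\cY$, a distribution $p(x,y)$ that may have zeros, a
function $f:\cX\times\cY\to\mathbb R^d$, and $\epsilon\ge0$. Let
$(X_i,Y_i)$, $i\in[N]$, be i.i.d.\ with law $p$. A code of length $N$ and
rate $R>0$ consists of a message $M=g_e(X^N)$ taking at most $2^{NR}$ values
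and a reconstruction $\hat Z^N=g_d(M,Y^N)\in(\mathbb R^d)^N$. Its average
symbol error is
\[
\Pavg=\frac1N\sum_{i=1}^N e_i,\qquad
e_i=\Pr\big[\norm{\hat Z_i-f(X_i,Y_i)}>\epsilon\big].
\]
We call $R$ \emph{achievable} if there are codes of rate $R$ with
$\Pavg\to0$ as $N\to\infty$.

\section{Coding theorem and its hypergraph form}\label{sec:main}
We state the two theorems of \cite{BSV} and then prove them together. Put
\begin{equation}\label{eq:R}
R(\epsilon)=\inf I(U;X|Y),
\end{equation}
where $U$ ranges over random variables, on any alphabet, such that $U-X-Y$
and $\norm{g(U,Y)-f(X,Y)}\le\epsilon$ almost surely for some measurable $g$.

\begin{theorem}[{\cite[Thm.~2]{BSV}}]\label{thm:coding}
In the setting of Sec.~\ref{sec:prelim}, a rate $R>0$ is achievable if and
only if $R\ge R(\epsilon)$.
\end{theorem}

\begin{definition}\label{def:graph}
The \emph{$\epsilon$-characteristic hypergraph} $G_\epsilon$ has vertex set
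$\cX$. A nonempty $w\subseteq\cX$ is a hyperedge, written
$w\in\Gamma(G_\epsilon)$, if for each $y$ there is a point
$z(w,y)\in\mathbb R^d$ such that
\begin{equation}\label{eq:center}
\norm{z(w,y)-f(x,y)}\le\epsilon
\quad\text{for all }x\in w\text{ with }p(x,y)>0 .
\end{equation}
We fix one such center $z(w,y)$ for each hyperedge $w$ and each $y$.
\end{definition}

Condition \eqref{eq:center} says that the smallest ball enclosing these
function values has radius at most $\epsilon$, as required in \cite{BSV}.
Every singleton is a hyperedge.

\begin{definition}\label{def:entropy}
Call $W$ \emph{admissible} if $W-X-Y$ and $X\in W\in\Gamma(G_\epsilon)$
almost surely. The \emph{functional $\epsilon$-entropy} is
\[
\HG=\min_{W\text{ admissible}}I(W;X|Y).
\]
\end{definition}

The minimum exists because the admissible channels $p(w|x)$ form a nonempty
compact set on which $I(W;X|Y)$ is continuous.

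\begin{theorem}[{\cite[Thm.~3]{BSV}}]\label{thm:equiv}
In the setting of Sec.~\ref{sec:prelim}, $R(\epsilon)=\HG$, and the infimum
in \eqref{eq:R} is attained.
\end{theorem}

\subsection{From decoders to hyperedges}
Let $p_{\min}$ be the smallest positive value of $p(x,y)$, and let
$c=3|\cX|/\sqrt{p_{\min}}$.

\begin{lemma}\label{lem:fano}
If $U-X-Y$, $g$ is measurable, and
$e=\Pr[\norm{g(U,Y)-f(X,Y)}>\epsilon]$, then
\[
\HG\le I(U;X|Y)+c\sqrt e .
\]
\end{lemma}

\begin{proof}
Let
\[
S(u)=\{x:\ \norm{g(u,y)-f(x,y)}\le\epsilon
\text{ for all $y$ with }p(x,y)>0\}.
\]
If nonempty, $S(u)$ is a hyperedge, since the points $g(u,y)$ serve as
centers. Given $U=u$ and $X=x\notin S(u)$, the variable $Y$ has law
$p(\cdot|x)$ and so causes an error with probability at least $p_{\min}$.
Hence $\eta:=\Pr[X\notin S(U)]\le e/p_{\min}$.

With $*$ a new symbol, define
\[
(W,J)=\begin{cases}
(S(U),\,*)&\text{if }X\in S(U),\\
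(\{X\},\,X)&\text{otherwise.}
\end{cases}
\]
Then $X\in W\in\Gamma(G_\epsilon)$, and $W-X-Y$ because $W$ is a function of
$(U,X)$. Thus $W$ is admissible. It is also a function of $(U,J)$, so
\[
\HG\le I(W;X|Y)\le I(U,J;X|Y)\le I(U;X|Y)+H(J).
\]
Each of the $|\cX|$ values of $J$ other than $*$ has probability at most
$\eta$, so Jensen's inequality gives
\[
H(J)\le2\log\sum_j\sqrt{\Pr[J=j]}\le2\log\big(1+|\cX|\sqrt\eta\big)
\le3|\cX|\sqrt\eta\le c\sqrt e.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:equiv}]
By \eqref{eq:center}, an optimal admissible $W$ together with $g=z$ is
allowed in \eqref{eq:R}, so $R(\epsilon)\le\HG$. Lemma~\ref{lem:fano} with
$e=0$ gives the reverse inequality, and this $W$ attains the infimum.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:coding}, converse]
Given a code, let $U_i=(M,(Y_j)_{j\ne i})$. Given $X_i$, the symbol $Y_i$ is
independent of $(X^N,(Y_j)_{j\ne i})$, so $U_i-X_i-Y_i$. The pair $(U_i,Y_i)$
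is just $(M,Y^N)$, so it determines $\hat Z_i$ and Lemma~\ref{lem:fano}
applies to each coordinate. Therefore
\begin{align}
NR&\ge I(M;X^N|Y^N)\ge\sum_{i=1}^N\big[H(X_i|Y_i)-H(X_i|M,Y^N)\big]
=\sum_{i=1}^N I(U_i;X_i|Y_i)\notag\\
&\ge\sum_{i=1}^N\big[\HG-c\sqrt{e_i}\,\big]
\ge N\Big[\HG-c\sqrt{\Pavg}\,\Big].\label{eq:converse}
\end{align}
If $\Pavg\to0$, then $R\ge\HG=R(\epsilon)$.
\end{proof}

\subsection{From hyperedges to codes}
The decoder needs only some hyperedge that contains each source letter. The
next lemma supplies these. It concerns arbitrary finite-valued variables and
will be applied to whole blocks.

\begin{lemma}\label{lem:hit}
Let $W-X-Y$ be finite-valued, let $L$ be a positive integer, and let
$\lambda\ge1$. There are maps $a:\cX\to[L]$ and $b:[L]\times\cY\to\cW$ such
that $\hat W=b(a(X),Y)$ satisfies
\[
\Pr\big[p(\hat W|X)>0\big]\ge
\frac{L}{L+\lambda}\,\Pr\big[p(W|X)\le\lambda\,p(W|Y)\big].
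\]
\end{lemma}

\begin{proof}
In the box $\cW\times[0,\lambda]$, with area $|\cdot|$ given by counting
measure times length, the regions
\[
A_x=\{(w,t):t<p(w|x)\},\qquad B_y=\{(w,t):t<\lambda\,p(w|y)\}
\]
have areas $1$ and $\lambda$. Independently of $(X,Y)$, draw an infinite
i.i.d.\ list of uniform points of the box, each with an independent uniform
color in $[L]$. Let $a(x)$ be the color of the first point in $A_x$. Let
$b(m,y)$ be the $w$-coordinate of the first point of color $m$ in $B_y$.
Almost surely all these points exist.

Fix $(x,y)$ and a color $m$. Look at the first point that either lies in
$A_x$, or lies in $B_y$ and has color $m$. Let $E_m$ be the event that it
does both. In i.i.d.\ trials, the first outcome in a set of probability $s>0$
lies in a given subset of probability $s'$ with probability
$\sum_{k\ge0}(1-s)^ks'=s'/s$. Hence
\[
\Pr[E_m]=\frac{|A_x\cap B_y|/L}{|A_x|+|B_y\setminus A_x|/L}
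\ge\frac{|A_x\cap B_y|}{L+\lambda}.
\]
On $E_m$ we have $a(x)=m$, and $b(m,y)$ is read from this same point of
$A_x$, so $p(\hat W|x)>0$. The $L$ events $E_m$ are disjoint, since they give
different values of $a(x)$. Thus $p(\hat W|x)>0$ with probability at least
$\frac{L}{L+\lambda}|A_x\cap B_y|$, where
\[
|A_x\cap B_y|=\sum_w\min\{p(w|x),\lambda p(w|y)\}
\ge\sum_{w:\,p(w|x)\le\lambda p(w|y)}p(w|x).
\]
Averaging over $p(x,y)$ gives the stated bound for a random list, and some
fixed list does at least as well.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:coding}, achievability]
First let $R>R'>\HG$, and take an optimal admissible $W$. Apply
Lemma~\ref{lem:hit} to $N$ i.i.d.\ copies $(W^N,X^N,Y^N)$, with
$L=\lfloor2^{NR}\rfloor$ and $\lambda=2^{NR'}$. Then $L/(L+\lambda)\to1$. By
the law of large numbers,
\[
\frac1N\log\frac{p(W^N|X^N)}{p(W^N|Y^N)}
=\frac1N\sum_{i=1}^N\log\frac{p(W_i|X_i)}{p(W_i|Y_i)}
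\longrightarrow H(W|Y)-H(W|X)=I(W;X|Y)<R'
\]
in probability. So $p(\hat W^N|X^N)>0$ with probability tending to one. On
this event $X_i\in\hat W_i$ for all $i$, by admissibility, and by
\eqref{eq:center} every output $\hat Z_i=z(\hat W_i,Y_i)$ is within
$\epsilon$ of $f(X_i,Y_i)$.

Finally let $R=\HG>0$. For $0<\delta<1$, code the first
$\lfloor(1-\delta)N\rfloor$ symbols at rate $R/(1-\delta)$ and output $0$ for
the rest. This uses at most $2^{NR}$ messages and gives
$\Pavg\le\delta+o(1)$. Let $\delta$ tend to zero slowly with $N$.
\end{proof}

\section{Properties of the proof}\label{sec:prop}
The argument gives two further statements with no extra work.

\begin{corollary}\label{cor:extra}
In the setting of Sec.~\ref{sec:prelim}, every code of every length satisfies
$R\ge\HG-c\sqrt{\Pavg}$. For each $R>\HG$ there are codes of rate $R$ whose
$N$ outputs are all within $\epsilon$ of the true values with probability
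tending to one.
\end{corollary}

\begin{proof}
The first claim is \eqref{eq:converse}. The second is what the first
paragraph of the achievability proof shows.
\end{proof}

Block error and average symbol error therefore lead to the same infimum of
rates. For $\epsilon=0$ the hyperedges are the nonempty independent sets of
the characteristic graph, so the one-way theorem of \cite{OR} is included.

It is worth comparing the proof with the shortest complete one that we can
assemble from earlier work. That proof combines the direct part of \cite{LA},
the textbook converse \cite{EK}, and the support argument of \cite{OR,BSV}.
Both proofs use the standard chain in the first line of \eqref{eq:converse}.
After that line the earlier route needs three more steps:
\begin{enumerate}
\item convexity of the Wyner--Ziv function in the distortion level, proved by
time-sharing;
\item its continuity at zero distortion, proved by reducing the auxiliary and
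reconstruction alphabets to fixed finite sets and using compactness;
\item the conversion of a zero-distortion auxiliary variable into a
hyperedge.
\end{enumerate}
Lemma~\ref{lem:fano} replaces all three, and this is the main saving. In the
direct part, a geometric series takes the place of the Poisson process and
the matching lemma. The bound of \cite{LA} is sharper than
Lemma~\ref{lem:hit} and holds on general alphabets, but neither feature is
needed for Thm.~\ref{thm:coding}.

\section{Conclusion}\label{sec:concl}
For finite-alphabet i.i.d.\ sources, we have reproved that the functional
$\epsilon$-entropy is the optimal rate for computing within distance
$\epsilon$, using two elementary lemmas. The letters on which a decoder is
always correct form a hyperedge, which gives the converse and the equivalence
of the two rate formulas. The color of the first random point under the graph
of $p(\cdot|x^N)$ is a sufficient message, which gives achievability. The
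codes so obtained are not computationally efficient, and the practical
constructions of \cite{BSV} are a separate matter.

\end{document}
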